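# On the Number of Simulations Discarded by Fast Feasible Descent Methods for Convex Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A feasible descent method can adopt a simulated design only if it is feasible and no worse than the current one. Every other simulation is discarded. We ask how many simulations must be discarded in order to solve a constrained minimax problem $M$ times faster than the gradient method does in the worst case. We consider deterministic first order methods and smooth convex problems in unrestricted dimension, with $l$ objectives, $m$ constraints and a strictly feasible starting point. When $M$ exceeds an absolute constant and the relative tolerance is below a fixed power of $1/(M+l+m)$, the answer is $M+l\log M$, up to absolute constant factors. Thus each objective has a price, even though every simulation evaluates all of them. The constraints have none: the bound is attained by a method that simulates only feasible points.

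## 1. Introduction.

A design subject to competing specifications is commonly obtained by solving

$$(P)\qquad \min\ f(x)\triangleq\max\{f_1(x),\dots,f_l(x)\}\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m,$$

where each evaluation of the functions requires an expensive simulation. Panier and Tits [1] ask that the successor $x^+$ of every iterate $x$ satisfy

$$g_j(x^+)\le0\quad(j=1,\dots,m),\qquad f(x^+)\le f(x).\tag{0}$$

To reconcile (0) with fast convergence, their method also evaluates the functions at auxiliary points which do not become iterates. They observe that the objective values at these points are needed in the correction of the step, a need which does not arise when $l=1$. This suggests a question. How many simulations must *any* fast method throw away, and how does this number depend on the number of objectives?

We study the question for convex problems, in any dimension. The $f_i$ and $g_j$ are convex with $L$-Lipschitz gradients. There is a solution $x^*$, of value $f^*$, within distance $R$ of the starting point $x_0$. For a given $\Delta\in(0,LR^2]$,

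$$f(x_0)-f^*\le\Delta,\qquad g_j(x_0)\le-\Delta\quad(j=1,\dots,m).$$

When $x_0$ is strictly feasible, these last conditions can be arranged by scaling the constraints and enlarging $L$.

A *simulation* returns the values and gradients of all the functions at one point. A *method* is a deterministic rule which knows $L,R,\Delta$, a tolerance $\epsilon$ and the data at $x_0$. It repeatedly selects a point and simulates it. It then either *accepts* the point as its next iterate, which is allowed only if (0) holds, or *discards* it. Information from discarded simulations may be used freely. We count simulations up to the first iterate with $f\le f^*+\epsilon$, and we do not count other computation.

Two extremes are well understood. Gradient-type methods discard nothing and need $O(1/\epsilon)$ simulations [2, Section 2.3], [3]. Accelerated methods need only $O(1/\sqrt\epsilon)$, whatever the value of $l$ [2, Section 2.3], and they extend to nonlinear constraints [4]. Their iterates can be made monotone by discarding points [5], but the number discarded is then bounded only by the total. The closest counts we know of are those of Díaz and Grimmer [6], who bound the null steps and the descent steps of one particular bundle method. Known lower bounds that grow with $l$ charge for each function separately [7], and so say nothing about the present model.

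Let $r(M,\epsilon)$ be the least $r$ such that some method, on every problem of the class, performs at most $LR^2/(M\epsilon)$ simulations and discards at most $r$ of them. We prove that

$$r(M,\epsilon)\ \asymp\ M+l\log M,\tag{1}$$

with absolute constants, whenever $M\ge M_0$ and $\epsilon\le\Delta\,(M+l+m)^{-C}$. Here $M_0$ and $C$ are absolute as well. In this range, $O(l)$ discards buy only a bounded gain. Once the number of discards exceeds a large multiple of $l\log(2l)$, the gain is proportional to that number.

The main point of (1) is its second term, which is a global counterpart of the Maratos effect [8]. An unexpected bend in one objective spoils a step, yet it changes the Lagrangian so little that it can be repeated many times.

Section 2 states an algorithm attaining the upper bound, and section 3 analyzes it. The lower bound is proved in section 4. Section 5 lists what remains open.

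## 2. The Algorithm.

From now on we normalize $x_0=0$ and $L=R=1$, and $Z$ denotes the closed unit ball. Let $c=(f_1,\dots,f_l,g_1,\dots,g_m)$, with linearizations

$$c_i(x;z)\triangleq c_i(x)+\langle\nabla c_i(x),z-x\rangle .$$

Inequalities and maxima between vectors are componentwise. Given the current iterate $x$, set $\beta_i=f(x)$ and $\pi_i=1$ for $i\le l$, and set $\beta_i=0$ and $\pi_i=1/m$ for $i>l$. We use the barrier

$$B(u)\triangleq\min_{t>0}\Big\{(M+l)\sqrt{\epsilon/t}+\sum_i\pi_i\,\phi(\beta_i-t-u_i)\Big\},$$

where $\phi(s)=\log(1+\sigma/s)$ for $s>0$ and $\phi(s)=+\infty$ otherwise. The function $B$ is convex, nonnegative and nondecreasing, and it is differentiable on its domain $\{u<\beta\}$. It can only increase when $f(x)$ decreases.

**Algorithm D.**

*Parameters.* $M\ge2$, $\ \epsilon>0$, $\ \sigma=4M^2\epsilon$, $\ K=8M^2(M+l)$, $\ t_0=\epsilon/(40K)$, $\ \Theta=(100K)^{-4}$.

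*Data.* $x=0$.

*Step 0. Initialization.*

i) Let $\mu$ be the largest number not exceeding 1 such that some $z\in Z$ satisfies $c_i(x;z)\le\beta_i-\mu$ for all $i$. If $\mu>M\epsilon/2$, simulate and accept $x+\frac\mu4(z-x)$, and repeat (i).

ii) Let $w$ and $V$ be the minimizer and the minimum over $Z$ of $B(c(x;z))+\frac M2|z|^2$.

*Step 1. Computation of a search direction.* Solve

$$(SP)\qquad\min_{z\in Z}\ B(c(x;z))+\frac M2|z|^2+\frac K2|z-w|^2 .$$

Let $\zeta$ be the solution, $W$ the optimal value, and $t$ the minimizer in the definition of $B(c(x;\zeta))$. Set $d=\zeta-w$.

*Step 2. Simulation.* If $K|d|\le0.01$ and $V-W\le0.01$, take the *long* step $\tau=M\min\{t,M\epsilon\}$. Otherwise take the *short* step $\tau=t_0/8$. Simulate $y=x+\tau(\zeta-x)$.

*Step 3. Updates.*

i) If $f(y)\le f(x)-\tau t/2$, accept $y$. With $\omega=\tau/(\Theta+\tau)$ and $\omega'=(1+K/M)\,\omega$, set

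$$x^+=y,\qquad V^+=V+\omega(W-V),\qquad w^+=w+\omega'd .$$

ii) Otherwise discard $y$ and set $x^+=x$. Let $w^+$ and $V^+$ be the minimizer and the minimum over $Z$ of

$$B\big(\max\{c(x;z),c(y;z)\}\big)+\frac M2|z|^2 .$$

Return to step 1 with $(x^+,w^+,V^+)$. []

Several ingredients are classical. Step 0(i) is a method of feasible directions in the manner of Topkis and Veinott [9]. A barrier whose level is the current objective value goes back to Huard [10]. Step 3(i) averages quadratic lower models, as Nesterov's estimate sequences do [2]. Three features are specific to the present purpose.

(a) The term $\frac M2|z|^2$ is so weak that a surprise in a *single* objective raises $V$ by an absolute constant. The range of $V$ is $O(M+l\log M)$.

(b) With so weak a term, long steps could undo this gain. The proximal term in $(SP)$ prevents that, and its center $w$ slowly follows $\zeta$. Long steps are tried only when $w$ has caught up.

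(c) All the constraints together carry the weight of one objective. Feasibility is never tested, because it holds automatically.

## 3. Convergence analysis.

We assume that $\epsilon\le\Delta(M+l+m)^{-C}$ for a large absolute constant $C$. The words "since $\epsilon$ is small" refer to an inequality $\epsilon\Pi\le\Delta$ in which $\Pi$ is bounded by a fixed polynomial in $M,l,m$. Only finitely many such inequalities are used, and $\Delta\le1$.

In particular, $\tau\le M^2\epsilon\le\Theta$ in step 2 and $K\omega'\le1$ in step 3. Hence $x$ and $w$ stay in $Z$. We write $\gamma=f(x)-f^*$ and $\hat x=(1-\frac\gamma{2\Delta})x^*$. By convexity,

$$c_i(\hat x)\le\beta_i-\gamma/2\qquad\text{for all }i.\tag{2}$$

**Lemma 1.** Step 0 performs at most $128/(M\epsilon)$ simulations, all at points where every $g_j\le-M\epsilon/4$. Each of them decreases $f$. On exit, $\gamma\le M\epsilon$.

*Proof.* By (2), $\mu\ge\gamma/2$, which gives the last claim. With $\tau=\mu/4$, the new point $y$ satisfies

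$$c_i(y)\le c_i(x;y)+2\tau^2\le(1-\tau)c_i(x)+\tau(\beta_i-\mu/2).$$

So the bound on the $g_j$, valid at $x_0$ since $\epsilon$ is small, is preserved. Moreover $f$ decreases by at least $\mu^2/8\ge(\gamma+M\epsilon)^2/128$. Thus $1/(\gamma+M\epsilon)$ grows by at least $1/128$ each time, and it never exceeds $1/(M\epsilon)$. []

The next lemma shows that a step toward $\zeta$ raises every linearization at $\zeta$, and that half of the rise survives nearby, up to a quadratic term.

**Lemma 2.** Let $x,\zeta\in Z$, $\tau\in(0,1]$, $y=x+\tau(\zeta-x)$ and $\alpha\triangleq c(y;\zeta)-c(x;\zeta)$. Then $0\le\alpha_i\le4\tau$ and, for all $z$,

$$c_i(y;z)-c_i(x;z)\ge\alpha_i/2-\tau|z-\zeta|^2,\tag{3}$$

$$c_i(y)\le(1-\tau)c_i(x)+\tau c_i(y;\zeta)=c_i(x;y)+\tau\alpha_i .\tag{4}$$

*Proof.* With $q=\nabla c_i(y)-\nabla c_i(x)$,

$$\alpha_i=[c_i(y)-c_i(x;y)]+\frac{1-\tau}\tau\langle q,y-x\rangle .$$

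For a convex function with 1-Lipschitz gradient, the bracket lies between $|q|^2/2$ and $|y-x|^2/2$, and the inner product lies between $|q|^2$ and $|y-x|^2$ [2, Theorem 2.1.5]. Hence $|q|^2/(2\tau)\le\alpha_i\le4\tau$. The left side of (3) equals

$$\alpha_i+\langle q,z-\zeta\rangle\ge\alpha_i-\frac{|q|^2}{4\tau}-\tau|z-\zeta|^2,$$

which proves (3). Finally, $c_i(y)=(1-\tau)c_i(y;x)+\tau c_i(y;\zeta)$ and $c_i(y;x)\le c_i(x)$. []

In step 2 we therefore always have $\alpha_i\le\sigma$.

We now examine $(SP)$, allowing any vector of affine functions $\Lambda\le c$ in place of $c(x;\cdot)$. Its slacks and multipliers are

$$s_i=\beta_i-t-\Lambda_i(\zeta),\qquad\rho_i=-\pi_i\phi'(s_i)=\frac{\pi_i\sigma}{s_i(s_i+\sigma)} .$$

Thus $\rho=\nabla B(\Lambda(\zeta))$. We write $|\rho|_1=\sum_i\rho_i$.

**Lemma 3.** Let $\gamma>\epsilon$. Then $(SP)$ has a unique solution and, for all $z\in Z$ and all $u$,

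$$B(u)+\frac M2|z|^2\ge Q(z)+\langle\rho,u-\Lambda(z)\rangle,\tag{5}$$

where

$$Q(z)\triangleq W-\frac K2|z-w|^2+\frac{M+K}2|z-\zeta|^2 .$$

Moreover $|\rho|_1\le20K/\epsilon$ and $t\ge t_0$. If $K|d|\le0.01$, then

$$t\ge\tfrac14\epsilon^{1/3}\gamma^{2/3},\qquad|\rho|_1\le4(M+l)/\epsilon.\tag{6}$$

*Proof.* The objective of $(SP)$ is closed and strongly convex, and it is finite at $\hat x$ by (2). The optimality conditions are

$$|\rho|_1=\tfrac12(M+l)\epsilon^{1/2}t^{-3/2},\tag{7}$$

$$\langle\rho,\Lambda(z)-\Lambda(\zeta)\rangle+\langle M\zeta+Kd,z-\zeta\rangle\ge0\qquad(z\in Z).$$

The second condition and the inequality $B(u)\ge B(\Lambda(\zeta))+\langle\rho,u-\Lambda(\zeta)\rangle$ give (5).

Now take $z=\hat x$ in the second condition. Using (2), $\rho_is_i\le\pi_i$ and $\langle\zeta,\hat x-\zeta\rangle\le1/4$, we obtain

$$|\rho|_1(\gamma/2-t)\le E\triangleq l+1+M/4+2K|d| .$$

So either $t\ge\gamma/4$ or $|\rho|_1\le4E/\gamma$. Always $E\le5K$, and $E\le M+l$ when $K|d|\le0.01$. In both cases the stated bounds follow from (7) and $\gamma>\epsilon$. []

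Two consequences will be used repeatedly. First, for long and short steps alike,

$$\tau|\rho|_1\le K/2.\tag{8}$$

Second, (4) reads

$$c_i(y)\le(1-\tau)c_i(x)+\tau(\beta_i-t-s_i+\alpha_i).\tag{9}$$

Hence $y$ is discarded only if $\alpha_i>s_i+t/2$ for some $i\le l$. A short step has $\alpha_i\le t_0/2$, so it is never discarded.

To give a meaning to $V$, we attach to each state $(x,w,V)$ a vector $\bar\rho\ge0$ and an affine function $A$. After an accepted step, set

$$\bar\rho^+=(1-\omega)\bar\rho+\omega\rho,\qquad A^+=(1-\omega)A+\omega\langle\rho,c(x;\cdot)\rangle .$$

After a discard, apply the chain rule for subdifferentials. It yields convex combinations $\Lambda_i$ of $c_i(x;\cdot)$ and $c_i(y;\cdot)$ such that $w^+$ minimizes $B(\Lambda(z))+\frac M2|z|^2$ over $Z$, with value $V^+$. Thus $w^+$ solves the instance of $(SP)$ with data $(\Lambda,w^+)$, for which $d=0$. Let $\bar\rho^+$ be its multiplier vector and let $A^+=\langle\bar\rho^+,\Lambda\rangle$. After step 0, do the same with $\Lambda=c(x;\cdot)$.

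By construction,

$$|\bar\rho|_1\le20K/\epsilon,\qquad e\triangleq\langle\bar\rho,c\rangle-A\ge0\ \text{ everywhere}.$$

Finally, let

$$H\triangleq2(M+l)+(l+1)\log(1+16M^2)+M/2 .$$

Since $\log(1+16M^2)\le4M$, we have $H\le K$.

**Lemma 4.** In every state with $\gamma>\epsilon$, for all $z\in Z$ and all $u$,

$$B(u)+\frac M2|z|^2\ge V+\frac M2|z-w|^2+\langle\bar\rho,u\rangle-A(z).\tag{10}$$

Moreover $V\le H$ and $0\le W\le H+2K$.

*Proof.* After step 0 or a discard, (10) is (5) with $d=0$. After an accepted step, combine (10) and (5) with weights $1-\omega$ and $\omega$. Completing the square gives

$$(1-\omega)\Big(V+\frac M2|z-w|^2\Big)+\omega Q(z)=V^++\frac M2|z-w^+|^2+\omega(1-\omega')\frac{M+K}2|d|^2 .$$

The last term is nonnegative and $B^+\ge B$, so (10) persists.

Taking $t=\epsilon/4$ in the definition of $B$ and using (2), we get $B(c(\hat x))+M/2\le H$. The bound on $V$ follows from (10) with $z=\hat x$ and $u=c(\hat x)$. The bound on $W$ follows by inserting $\hat x$ in $(SP)$. []

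The key lemma concerns the potential

$$\Phi\triangleq V-\frac{e(x)}\Theta+\eta W,\qquad\eta=\frac M{8K}.$$

It is nonnegative after step 0, where $e(x)=0$. By lemma 4, $\Phi\le2H$ as long as $\gamma>\epsilon$.

**Lemma 5.** Consider an iteration after which $\gamma>\epsilon$ still holds.

i) If $y$ is accepted, then $\ \Phi^+-\Phi\ge\frac K4\omega|d|^2+\frac\eta4\langle\rho,\alpha\rangle$.

ii) If $y$ is discarded, then $\ \Phi^+-\Phi\ge1/16$.

*Proof.* (i) We first estimate $W^+$. Apply (5) with $u=c(y;z)$, then use (3), (8) and $B^+\ge B$. For $z\in Z$,

$$B^+(c(y;z))+\frac M2|z|^2+\frac K2|z-w|^2\ge W+\frac12\langle\rho,\alpha\rangle+\frac M2|z-\zeta|^2 .$$

Also

$$\frac K2|z-w^+|^2\ge\frac K2|z-w|^2-K\omega'|d|^2-K\omega'\langle d,z-\zeta\rangle .$$

Combining these, minimizing over $z$ and using $K\omega'\le1$, we obtain

$$W^+\ge W+\tfrac12\langle\rho,\alpha\rangle-2K\omega'|d|^2.\tag{11}$$

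Next, put $\Gamma=W-V-\frac{M+K}2|d|^2$ and $\kappa=480KM^2(m+1)$. We claim that

$$\langle\bar\rho,c(y;\zeta)\rangle-A(\zeta)\le\Gamma+\kappa\langle\rho,\alpha\rangle.\tag{12}$$

Indeed, (10) at $z=\zeta$ states that

$$\langle\bar\rho,u\rangle-A(\zeta)\le\Gamma+B(u)-B(c(x;\zeta)).$$

Suppose that $\alpha_i\le s_i/2$ for all $i$, and take $u=c(y;\zeta)$. Keeping the same $t$ and using $|\phi'(s/2)|\le4|\phi'(s)|$, we find $B(u)-B(c(x;\zeta))\le4\langle\rho,\alpha\rangle$.

Otherwise some $i$ has $s_i<2\alpha_i\le2\sigma$, so that $\langle\rho,\alpha\rangle\ge\rho_is_i/2\ge1/(6(m+1))$. In that case take $u=c(x;\zeta)$, and add the inequality $\langle\bar\rho,\alpha\rangle\le80KM^2\le\kappa\langle\rho,\alpha\rangle$. This proves (12).

By (4), (12) and $e\ge0$,

$$e(y)\le e(x)+\tau\big(\Gamma+\kappa\langle\rho,\alpha\rangle\big),\qquad e^+(y)\le(1-\omega)e(y)+\omega\tau\langle\rho,\alpha\rangle .$$

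Since $(1-\omega)\tau=\omega\Theta$ and $\tau\le\Theta$, it follows that

$$\Big(V^+-\frac{e^+(y)}\Theta\Big)-\Big(V-\frac{e(x)}\Theta\Big)\ge\omega\frac{M+K}2|d|^2-\omega(\kappa+1)\langle\rho,\alpha\rangle .$$

Add $\eta$ times (11). We have $2\eta K\omega'=\omega(M+K)/4$, and $\omega(\kappa+1)\le\eta/4$ since $\epsilon$ is small. Part (i) follows.

(ii) The step was long, so $K|d|\le0.01$, $W\ge V-0.01$ and $\tau\le Mt$. On $Z$,

$$Q(z)=W-\frac K2|d|^2-K\langle d,z-\zeta\rangle+\frac M2|z-\zeta|^2\ge W-0.03+\frac M2|z-\zeta|^2 .$$

In particular, $W^+\ge W-0.03$ by (5).

Pick $i\le l$ with $\alpha_i>s_i+t/2$. Then $s_i\le\sigma$, so $\rho_is_i\ge1/2$. By (5), the function minimized in step 3(ii) is at least

$$W-0.03+\frac M2|z-\zeta|^2+\rho_i\max\{0,\ c_i(y;z)-c_i(x;z)\}.$$

If $M|z-\zeta|^2\ge1/4$, the quadratic term is at least $1/8$. If not, then $\tau|z-\zeta|^2\le t/4$, and by (3) the last term is at least $\rho_is_i/2\ge1/4$. Therefore $V^+\ge V+0.085$.

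Finally, $c_j(x)-c_j(y;x)\le2\tau^2$ for all $j$. Hence $e^+(x)\le40KM^4\epsilon\le\Theta/100$, since $\epsilon$ is small. As $e(x)\ge0$ and $\eta\le1/384$, we conclude that

$$\Phi^+-\Phi\ge0.085-0.01-0.03\eta\ge1/16.\qquad[]$$

**Theorem 6.** Let $M\ge2$ and $\epsilon\le\Delta(M+l+m)^{-C}$. On every problem of the class, Algorithm D reaches an iterate with $f\le f^*+\epsilon$ within $226/(M\epsilon)$ simulations. All of them are at feasible points, and at most $32H=O(M+l\log M)$ are discarded.

*Proof.* Consider the iterations after which $\gamma>\epsilon$, that is, all but the last. By lemma 5, they include at most $32H$ discards. Summing over the accepted ones and using $H\le K$ gives

$$\sum\omega|d|^2\le8,\qquad\sum\langle\rho,\alpha\rangle\le32K^2.\tag{13}$$

*Long steps.* By (6) and $\gamma\le M\epsilon$, an accepted long step decreases $\gamma$ by at least $M\epsilon^{2/3}\gamma^{4/3}/32$. It therefore increases $\gamma^{-1/3}$ by at least $M\epsilon^{2/3}/96$. There are at most $96/(M\epsilon)$ such steps.

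*Short steps.* Let $U=\max\{0,V-W\}$, which is zero initially. By (11) and $\omega'\le K\omega$, an accepted step gives

$$U^+\le(1-\omega)U+2K^2\omega|d|^2 .$$

A discard raises $U$ by at most $H$. Hence $\sum\omega U\le16K^2+32H^2\le48K^2$.

A short step has $10^4K^2|d|^2>1$ or $100U>1$. So the sum of $\omega$ over the short steps is at most $10^5K^2$. Each of them has $\omega\ge t_0/(16\Theta)$. Their number is therefore at most $6.4\cdot10^7K^3\Theta/\epsilon\le1/(M\epsilon)$.

Since $\epsilon$ is small, $32H+1\le1/(M\epsilon)$. Together with lemma 1, these counts give the stated total.

*Feasibility.* Let $i>l$. After step 0 we have $c_i(x)\le-t_0$. By (9), every simulated point satisfies

$$c_i(y)+t_0\le(1-\tau)(c_i(x)+t_0)+\tau\max\{0,\alpha_i-s_i\}.$$

The last term is at most $4M^4\epsilon^2$. When it is nonzero, $s_i\le\sigma$ and $\rho_i\alpha_i\ge\rho_is_i\ge1/(2m)$. By (13), this happens in at most $64mK^2$ of the earlier accepted steps. So every simulated point, the last included, has

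$$c_i(y)\le-t_0+4M^4\epsilon^2(64mK^2+1).$$

The right side is negative since $\epsilon$ is small. []

## 4. Lower bounds.

We keep the normalization and the assumption on $\epsilon$. Other notation is local to this section. The constraints are taken to be the constant $-\Delta$.

We use the resisting oracle technique of Nemirovsky and Yudin [11]: the problem is modified during the run, without changing any earlier answer. Let $N=\lfloor1/(M\epsilon)\rfloor$ and let $k\ge1$ be an integer. The run is stopped after $N$ simulations or $k$ discards, whichever comes first. If every method can be kept more than $\epsilon$ above $f^*$ until then, it follows that $r(M,\epsilon)\ge k$.

A *new direction* is a unit vector orthogonal to all directions in use and to all points selected so far, including the present one. Dimension $2N+l+2$ leaves room for one per simulation.

Both constructions use the convex hinge

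$$\chi_b(u)\triangleq\max_{0\le\theta\le b}(\theta u-4\theta^2).$$

It vanishes for $u\le0$, has curvature $1/8$ on $[0,8b]$, and has slope $b$ afterwards. In particular,

$$\chi_{4G}(s)\ge3Gs\qquad\text{for }s\ge64G.\tag{14}$$

They also share an accounting argument. We have $f(x_0)=0$, and we maintain a nondecreasing number $P$, initially zero, such that $f\ge-P$ at the current iterate. Call a simulation *paid* if it is accepted and lowers $f$ by at least twice the amount by which it raises $P$. The total decrease of $f$ is at most $P$, so paid simulations contribute at most $P/2$ to $P$. Therefore

$$P\le2\cdot(\text{increase of }P\text{ due to unpaid simulations}).\tag{15}$$

When the method selects a point $y$, we write $\delta=f(x)-f(y)$, computed before any modification.

In the first construction, the method descends along a ridge on which all objectives have multiplier $1/l$. A long step is spoiled by bending whichever objective is on top, which uses only a fraction $4/l$ of the remaining slope. Walls prevent the method from inspecting the ridge far ahead. They form a smoothed maximum of affine functions, in the spirit of [11, 12].

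**Lemma 7.** If $l\ge8$ and $1\le k\le\frac l8\log(\sqrt M/128)$, then $r(M,\epsilon)\ge k$.

*Proof.* Set

$$G_0=\frac{\epsilon\sqrt M}{16},\qquad\lambda=\frac\epsilon{16klG_0},\qquad D=\frac{kG_0}\lambda .$$

The hypothesis gives $G_0(1-4/l)^k\ge G_0\exp(-8k/l)\ge8\epsilon$. In particular, $\lambda\le1/(128\,l)$.

*The functions.* Let $\xi,v_1,\dots,v_l$ be the first $l+1$ coordinates of $x$, and let $\bar v$ be the mean of the $v_i$. We maintain a number $T$, initially 0, and convex functions $h_i(\xi)$, initially $-G_0\xi$, with mean $\bar h$. We also maintain a list of walls, initially empty,

$$p_j(x)=\xi-\sqrt k\,\langle e_j,x\rangle-T_j .$$

Define

$$p(x)=\max\Big\{\sum_j\theta_jp_j(x)-\frac\lambda2|\theta|^2:\ \theta\ge0,\ \sum_j\theta_j\le1\Big\},$$

$$S(h,u)=\max_{0\le\theta\le1}\Big\{(1-\theta)h+\theta u-\frac\epsilon2\theta^2\Big\},$$

$$f_i(x)=D(v_i-\bar v)+Dp(x)+S\big(h_i(\xi),\,D(p(x)-2\lambda)\big).$$

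The function $S$ is convex and nondecreasing, so each $f_i$ is convex. In value and gradient, $S$ agrees with $h$ where $u\le h$, and with $u-\epsilon/2$ where $u\ge h+\epsilon$. Also $p\ge0$, and averaging over $i$ gives

$$f\ge Dp+\bar h(\xi).\tag{16}$$

The function $\bar h$ will be affine on $[T,\infty)$, with a slope that we denote by $-G$. We take $P=-\bar h(T)$.

*The answers.* When the method selects $y$, let $s=\xi(y)-T$.

(a) If $s>4\lambda$, call $y$ *far*. Add a wall with $T_j=T$ and a new direction $e_j$. Then increase $T$ by $\lambda$.

(b) Otherwise call $y$ *near*. If $s>64G$ and $0\le\delta\le2Gs$, add $\chi_{4G}(\xi-T)$ to one $h_i$ for which $f_i(y)=f(y)$. In any case, then replace $T$ by $\max\{T,\xi(y)\}$.

The simulation is answered with the modified functions. When the run stops, we add $\chi_G(\xi-\frac12)$ to every $h_i$.

We show by induction that $T\le1/8$ and that every modification in (a) or (b) forces a discard. There are then at most $k$ modifications. Each hinge in (b) multiplies $G$ by $1-4/l$, so $G\ge8\epsilon$. Furthermore, every version of $h_i$, the final one included, satisfies

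$$h_i(0)=0,\qquad-G_0\le h_i'\le4kG_0.\tag{17}$$

At a far point, $p(y)\ge s-\lambda/2$. Hence, for every $h_i$ satisfying (17),

$$D(p(y)-2\lambda)\ge\tfrac38Ds\ge kG_0(1+4s)\ge h_i(\xi(y))+\epsilon .$$

So the answer at $y$ does not depend on the $h_i$. Also $f(y)>0$, and $y$ is discarded.

At a near point, $\xi(y)\le1/4$. If $\delta\ge0$, then $f(y)\le0$, and (16) gives $Dp(y)\le G_0/4$. Thus

$$D(p(y)-2\lambda)\le-G_0\le h_i(\xi(y)).$$

A hinge added in (b) therefore raises $f(y)$ by its full value. By (14) this is at least $3Gs>\delta$, so $y$ is discarded.

A discard raises $P$ by at most $4\lambda G_0$. An accepted point is near, so (16) shows that $f\ge-P$ there. If it has $s\le64G$, it raises $P$ by at most $64G_0^2$. If it has $s>64G$, then $\delta>2Gs$, and it is paid. By (15),

$$P\le128NG_0^2+8k\lambda G_0\le\epsilon .$$

Since $P\ge GT\ge8\epsilon T$, we get $T\le1/8$. The induction is complete.

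*Consistency.* A new hinge vanishes, with its derivative, at $x_0$ and at all earlier near points. It does not affect the answers at far points.

For the walls, note that the maximizer defining $p$ is $\theta_j=\max\{0,p_j-\nu\}/\lambda$, with $\nu\ge\max\{0,\max_jp_j-\lambda\}$. A new wall is nonpositive at $x_0$ and at earlier near points. At an earlier far point, it is at least $\lambda$ below the wall created there. It thus receives weight zero at all these points, and $p$ and $\nabla p$ are unchanged there.

*The final problem.* The hinges in each $h_i$ have nonoverlapping curved parts, so $h_i'$ is $\frac18$-Lipschitz. We have $|\nabla p|\le\sqrt{1+k}$, and $\nabla p$ is $k(1+k)/\lambda$-Lipschitz. Hence $\nabla f_i$ has Lipschitz constant at most

$$\frac18+\frac{2Dk(1+k)}\lambda+\frac{(D\sqrt{1+k}+4kG_0)^2}\epsilon .$$

The numbers $k$, $1/\lambda$, $G_0/\epsilon$ and $D/\epsilon$ are bounded by polynomials in $M$ and $l$. So this constant is at most 1, since $\epsilon$ is small.

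The final $\bar h$ is minimized at $\xi^*=\frac12+8G\le0.6$. Let $x^*$ have components

$$\xi=\xi^*,\qquad\langle e_j,x^*\rangle=\xi^*/\sqrt k,\qquad v_i=\big(\bar h(\xi^*)-h_i(\xi^*)\big)/D,$$

and no others. By (17), $|v_i|\le5\lambda$, so $|x^*|\le1$. Also $p(x^*)=0$, and $f_i(x^*)=\bar h(\xi^*)$ for all $i$. By (16), $x^*$ is a solution, and

$$-\Delta\le-G_0\le f^*\le-G/2\le-4\epsilon .$$

The problem therefore belongs to the class, while every iterate has $f\ge-P\ge-\epsilon$. []

The remaining term in (1) does not involve $l$. It comes from a one-sided version of Nesterov's chain function [2, Section 2.1.2].

**Lemma 8.** If $1\le k\le M/25600$, then $r(M,\epsilon)\ge k$.

*Proof.* Set $G=10\epsilon\sqrt k$, $\ a=1/(5\sqrt k)$ and $\lambda=\epsilon/(4kG)$. All objectives are equal to

$$f(x)=-G\xi_1+\chi_G(\xi_1-a)+\sum_{j<J}\chi_{b_j}(\xi_j-\xi_{j+1}-T_j).$$

Here $\xi_j=\langle e_j,x\rangle$ with orthonormal $e_j$, $\ b_j\in\{G,4G\}$ and $T_j\ge0$. Initially $J=1$. The number $T_J$ is the largest value of $\xi_J$ at $x_0$ and at the points simulated so far. Since $\chi_{b_j}(u)\ge Gu-4G^2$, all these points satisfy $f\ge-P$, where

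$$P=G\sum_{j\le J}T_j+4G^2(J-1).$$

To *add a link* means to freeze $T_J$, choose $b_J$ and a new direction $e_{J+1}$, and increase $J$. This changes no earlier answer, and it raises $P$ by $4G^2$.

When the method selects $y$, let $s=\xi_J(y)-T_J$.

(a) If $s>64G$ and $\delta\le2Gs$, add a link with $b_J=4G$. By (14), $y$ is discarded.

(b) If $s>\max\{64G,\lambda\}$ and $\delta>2Gs$, add a link with $b_J=G$. If $y$ is accepted, $f$ decreases by more than $G\lambda$.

(c) Otherwise leave $f$ unchanged.

In case (c) with $s>64G$, the simulation is either paid or is a discard that raises $P$ by at most $G\lambda$. Every other simulation raises $P$ by at most $64G^2$. By (15),

$$P\le128NG^2+2kG\lambda\le\epsilon .$$

Consequently, fewer than $\epsilon/(G\lambda)=4k$ points are accepted in case (b), and $J\le5k$.

The point $(a+8G)\sum_{j\le J}e_j$ minimizes $f$, with $f^*=-2\epsilon-4G^2$. Since $\epsilon$ is small, its norm is at most 1 and $f^*\ge-\Delta$. The gradient of $f$ is $\frac58$-Lipschitz. So the problem belongs to the class, while every iterate has $f\ge-\epsilon>f^*+\epsilon$. []

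**Theorem 9.** There are positive absolute constants $M_0,C,C_1,C_2$ with the following property. For all $l\ge1$, $m\ge0$, $M\ge M_0$ and $0<\epsilon\le\Delta(M+l+m)^{-C}$,

$$C_1(M+l\log M)\le r(M,\epsilon)\le C_2(M+l\log M).$$

The upper bound is attained by a method that simulates only feasible points. The lower bound holds for all deterministic methods, wherever they simulate.

*Proof.* For the upper bound, apply theorem 6 with $226M$ in place of $M$, enlarging $C$.

For the lower bound, take $M_0=2^{28}$ and write $r=r(M,\epsilon)$. Lemma 8 gives $r+1>M/25600$, and in particular $r\ge1$. If $l\ge8$, lemma 7 gives $r+1>\frac l{32}\log M$. If $l<8$, then $l\log M\le7M$. []

## 5. Conclusion.

For smooth convex minimax problems at small tolerances, we have determined up to constant factors how many simulations a deterministic feasible descent method must discard in order to gain a factor $M$. The number of objectives, which has no effect on the optimal total number of simulations, enters this count linearly. The number of hard constraints affects only how small the tolerance must be.

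Algorithm D is meant to establish the bound and is not proposed for practical use. It needs $L$ and $R$, solves convex subproblems exactly, and has very conservative constants. Theorem 9 covers gains up to a small fixed power of $\Delta/\epsilon$. It leaves open the larger gains, up to that of accelerated methods, and the case of fixed dimension. The proof of lemma 7 also relies on knowing which objective the method has placed on top, and we do not know whether randomization can remove the term $l\log M$.
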